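# The Price of Fixed Weights in Optimistic Online-to-Batch Conversions

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic online-to-batch conversion of Yan, Zhao and Zhou (2025) becomes universal on convex objectives by fixing the averaging weights and adapting only the learner's step sizes. On strongly convex objectives their weights depend on the condition number $\kappa$, which they identify as the obstacle to universality. We determine the size of this obstacle for online gradient descent with effective steps of size $O(1/L)$.

*(i)* For every weight sequence with momentum at most one, the best reduction of the suboptimality gap in $T$ rounds is
$$\exp\Big(-\Theta\Big(\sum_{t\le T}\min\{\tau_t,1/(\kappa\tau_t)\}+T/\kappa\Big)\Big),$$
up to a constant prefactor, where $\tau_t$ is the relative weight of round $t$. The lower bound holds on a single quadratic, even for step sizes chosen with full knowledge of the objective.

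*(ii)* Any weights shared by all $\kappa\le K$ lose a factor of order $\log K$ in the accelerated exponent, and explicit weights lose no more.

*(iii)* One weight sequence can achieve a nonincreasing rate profile $r(\kappa)$, up to a constant, if and only if $\int^\infty r(\kappa)\kappa^{-1/2}\,d\kappa<\infty$.

The upper bounds can be attained without knowing the smoothness constant, using one gradient query per round.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $L$-smooth and $\lambda$-strongly convex, and let $\kappa=L/\lambda$. We measure a run by its *exponent*, the logarithm of the ratio of its initial to its final suboptimality gap. After $T$ rounds, gradient descent with step $1/L$ has worst-case exponent of order $T/\kappa$. Nesterov's accelerated gradient method (**NAG**) attains the optimal order $T/\sqrt\kappa$.

### 1.1 Acceleration through Weighted Averaging

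An online-to-batch (O2B) conversion averages the decisions of an online learner with weights $\alpha_t$. Cutkosky (2019) obtained acceleration by querying gradients at the running average and using an optimistic learner. Yan, Zhao and Zhou (2025), following Wang and Abernethy (2018), move the optimism into the conversion, so that online gradient descent (OGD) suffices for convex objectives. The resulting method has two sets of parameters: the weights of the conversion and the step sizes of the learner.

### 1.2 Fixed Weights for Universality

For convex objectives these parameters have separate roles. The weights $\alpha_t=t$ serve every smoothness level, and the step sizes do all the adapting (Yan et al., Theorem 5).

For strongly convex objectives, Theorem 3 of Yan et al. takes $\alpha_t=A_{t-1}/(4\sqrt\kappa)$, where $A_t=\sum_{s\le t}\alpha_s$. Their Section 3.3 points to this dependence as the reason their universal method does not carry over. It gives no lower bound, and leaves open whether other fixed weights would work.

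*How fast can the conversion converge when its step sizes may depend on $\kappa$ but its weights may not?*

### 1.3 Our Contributions

The answer is that fixed weights cost a logarithmic factor. Table 1 lists some consequences of our bounds.

**Table 1.** Order of the best exponent per round as $T\to\infty$, over stable step sizes (Definition 2).

| Weights | Exponent per round |
|---|---|
| $\alpha_t=t$ | $1/\kappa$ |
| Exponential, tuned for $\kappa_0\ge\kappa$ | $1/\sqrt{\kappa_0}+1/\kappa$ |
| Exponential, tuned for $\kappa_0\le\kappa$ | $\sqrt{\kappa_0}/\kappa$ |
| Minimax choice for all $\kappa\le K$ | $1/(\sqrt\kappa\log K)$ |
| One sequence for all $\kappa$ | $1/(\sqrt\kappa\log^{1+\varepsilon}\kappa)$ is possible; $1/(\sqrt\kappa\log\kappa)$ is not |

There are three main results.

- A step-size rule gives a convergence guarantee for every weight sequence with momentum at most one (Theorem 1).
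- A lower bound holds for all weights and all nonnegative step sizes (Theorem 2). It determines the order of the best exponent for each weight sequence covered by Theorem 1.
- An integral test characterizes the rates that one weight sequence can achieve simultaneously (Theorem 3).

**Organization.** Section 2 defines the model. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Preliminary

This section fixes notation and rewrites the conversion as a momentum method.

### 2.1 Notations and Assumptions

**Notations.** Norms of iterates are Euclidean, logarithms are natural, and $A_0=0$. We write $x^\star$ for the minimizer and $F_t=f(\bar x_t)-f(x^\star)$, with $\bar x_0=x_0$. The letters $c,C$ denote positive constants depending only on the number $B$ of Definition 2. Put
$$\phi_\kappa(\tau)=\min\Big\{\tau,\frac1{\kappa\tau}\Big\}.$$

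**Assumption 1.** The objective $f:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\lambda\ge4$.

### 2.2 Optimistic Conversion and Its Momentum Form

**Algorithm 1** (Algorithm 2 of Yan et al., on $\mathbb R^d$). Given $x_0$, weights $\alpha_t>0$ and step sizes $\eta_t\ge0$, compute for $t=1,\dots,T$
$$\tilde x_t=\frac1{A_t}\Big(\sum_{s<t}\alpha_sx_s+\alpha_tx_{t-1}\Big),\qquad g_t=\nabla f(\tilde x_t),\qquad x_t=x_{t-1}-\eta_{t-1}\alpha_tg_t .$$
Output $\bar x_T$, where $\bar x_t=A_t^{-1}\sum_{s\le t}\alpha_sx_s$.

Eliminating $x_t$ gives the **NAG** recursion
$$\bar x_t=\tilde x_t-\gamma_tg_t,\qquad \tilde x_{t+1}=\bar x_t+\beta_t(\bar x_t-\bar x_{t-1}),\tag{1}$$
where
$$\gamma_t=\frac{\eta_{t-1}\alpha_t^2}{A_t},\qquad \beta_t=\frac{\alpha_{t+1}A_{t-1}}{\alpha_tA_{t+1}}.$$
The weights determine the momentum $\beta_t$, and the learner chooses the effective step $\gamma_t$.

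**Definition 1 (Regular weights).** The weights are *regular* if $\beta_t\le1$ for all $t$. Equivalently, the sequence $1/A_t$ is convex.

Both $\alpha_t=t$ and the exponential weights of Yan et al. are regular. For general weights, let
$$b_t=\max_{t\le r\le T}\beta_t\cdots\beta_{r-1},\qquad \Gamma_t=b_t\gamma_t,$$
where the empty product is one. By (1), $\Gamma_t$ is the largest coefficient with which $-g_t$ enters a displacement $\bar x_r-\bar x_{r-1}$. Regular weights have $b_t=1$.

**Definition 2 (Stable steps).** Fix $B\ge1$. The step sizes are *stable* if $\Gamma_t\le B/L$ for all $t\le T$.

For comparison, Corollary 1 of Yan et al. cancels the optimistic term by requiring $\gamma_t\le1/(2L)$.

We use two versions of the relative weight of a round:
$$\tau_t^\infty=\frac{\alpha_t}{A_t},\qquad \tau_t^T=\frac{\alpha_t}{A_t}\cdot\frac{A_T}{A_T-A_{t-1}} .$$
Both lie in $(0,1]$ and describe the same iterates (Appendix A). The second accounts for the horizon and has $\tau_T^T=1$. Our main quantity is
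$$\Phi_T(\kappa)=\sum_{t=1}^T\phi_\kappa(\sigma_t),\qquad \sigma_t=b_t\tau_t^T .$$
It does not involve the step sizes.

Finally, for given weights define the best exponent
$$E_T(\kappa)=\inf_{f,\,x_0\ne x^\star}\ \sup_{\text{stable step sizes}}\ \log\frac{F_0}{F_T}.$$
The infimum ranges over all dimensions and all objectives satisfying Assumption 1. The step sizes are chosen after the objective, so $E_T$ accounts for every adaptive rule that produces stable steps.

## 3 Limits of Fixed Weights for Acceleration and Universality

Section 3.1 gives a guarantee for each regular weight sequence. Section 3.2 shows that no step sizes do better. Section 3.3 applies both results to universality.

### 3.1 Convergence for Arbitrary Regular Weights

The following theorem is proved in Appendix B.1.

**Theorem 1.** *Suppose Assumption 1 holds and the weights are regular. Let $\tau$ be either $\tau^\infty$ or $\tau^T$.*

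*(a) Choose $L_0\in(0,L]$. In round $t$, let $L_t$ be the first of $L_{t-1},2L_{t-1},4L_{t-1},\dots$ for which the step*
$$\gamma_t=\frac{\tau_t^2}{(\sqrt{L_t}\,\tau_t+\sqrt\lambda)^2+\lambda}\tag{2}$$
*satisfies $f(\bar x_t)\le f(\tilde x_t)-\frac{\gamma_t}2\|g_t\|^2$. Then $L_T\le2L$ and*
$$F_T\le\frac{2L_T}{L_0}\exp\Big(-\frac1{29}\sum_{t=1}^T\phi_\kappa(\tau_t)\Big)F_0 .$$

*(b) The constant step $\gamma_t=1/(2L)$ gives $F_T\le e^{-T/(5\kappa)}F_0$.*

If $L_0=L$, the test always passes, and the steps are predetermined and stable. With $\tau=\tau^\infty$, the learner's step is
$$\eta_{t-1}\asymp\min\Big\{\frac{A_t}{L\alpha_t^2},\frac1{\lambda A_t}\Big\}.$$
This interpolates between the convex and strongly convex step sizes of Yan et al.

**Remark 1 (Unknown smoothness).** Taking $L_0=\lambda$ requires no knowledge of $L$ and gives a prefactor of at most $4\kappa$. Since the weights are fixed, changing $L_t$ does not move $\tilde x_t$. Backtracking therefore uses function values, but still only one gradient per round.

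### 3.2 A Lower Bound for Arbitrary Step Sizes

Our main technical result is proved in Appendix B.2.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. For every $L\ge4\lambda$ and $T\ge1$, there are a quadratic on $\mathbb R^{T+2}$ satisfying Assumption 1 and a point $x_0$ such that, for all weights, all nonnegative step sizes and all $\vartheta\in(0,1]$,*
$$\log\frac{F_0}{F_T}\le C_1\Big(1+\sum_{t:\,\sigma_t\le\vartheta}\sigma_t+\lambda\sum_{t:\,\sigma_t>\vartheta/4}\frac{\Gamma_t}{\sigma_t}+\lambda\sum_{t=1}^T\Gamma_t\Big).\tag{3}$$
*In particular, stable step sizes give $\log(F_0/F_T)\le C(1+\Phi_T(\kappa)+T/\kappa)$.*

Combining this with the better of the two schedules in Theorem 1, with $L_0=L$ and $\tau=\tau^T$, gives a two-sided estimate.

**Corollary 1.** *For all regular weights, all $T\ge1$ and all $\kappa\ge4$,*
$$c\Big(\Phi_T(\kappa)+\frac T\kappa\Big)-1\ \le\ E_T(\kappa)\ \le\ C\Big(1+\Phi_T(\kappa)+\frac T\kappa\Big).$$

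If $\alpha_t$ is nondecreasing for $t\ge2$, then $0\le\tau_t^T-\tau_t^\infty\le1/(T-t+1)$. Since $\phi_\kappa$ is 1-Lipschitz, replacing $\tau_t^T$ by $\alpha_t/A_t$ changes $\Phi_T$ by at most $1+\log T$ for such regular weights. This gives the first three rows of Table 1.

**Remark 2 (Fast runs must estimate $\kappa$).** The quadratic does not depend on the weights, so (3) also applies to weights chosen during the run. Suppose a stable run on it has exponent at least $\varepsilon T/\sqrt\kappa$, with $\kappa$ and $T/\sqrt\kappa$ large in terms of $\varepsilon$ and $B$. Then $\Phi_T\ge c\varepsilon T/\sqrt\kappa$. Hence $\sigma_t$ is within a constant factor of $1/\sqrt\kappa$ in a constant fraction of the rounds, with constants depending on $\varepsilon$ and $B$.

**Strongly convex surrogates.** Theorem 2 of Yan et al. gives the learner strongly convex surrogate losses in place of linear ones. Taking proximal steps on those losses does not remove the obstruction. The proof is in Appendix B.3.

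**Proposition 1.** *Replace the OGD update in Algorithm 1 by*
$$x_t=\arg\min_x\Big\{\eta_{t-1}\alpha_t\Big(\langle g_t-\lambda\tilde x_t,x\rangle+\frac\lambda2\|x\|^2\Big)+\frac12\|x-x_{t-1}\|^2\Big\}.$$
*Keep the formulas for $\gamma_t,b_t,\Gamma_t$, and set $\sigma_t=b_t\tau_t^\infty$. Then Theorem 2 holds for this method, and so do the impossibility statements of Section 3.3.*

### 3.3 Universality to the Condition Number

For every $\sigma>0$,
$$\int_0^\infty\phi_\kappa(\sigma)\frac{d\kappa}{\sqrt\kappa}=\int_0^{\sigma^{-2}}\frac{\sigma\,d\kappa}{\sqrt\kappa}+\int_{\sigma^{-2}}^\infty\frac{d\kappa}{\sigma\kappa^{3/2}}=4 .$$
Every weight sequence therefore satisfies
$$\int_0^\infty\Phi_T(\kappa)\frac{d\kappa}{\sqrt\kappa}=4T.\tag{4}$$
The weights can only distribute a fixed total among the condition numbers. The next two results follow from this identity and are proved in Appendix B.4.

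**Theorem 3.** *Let $r:[4,\infty)\to[0,\infty)$ be nonincreasing and not identically zero. Put*
$$I=\int_4^\infty \frac{r(\kappa)}{\sqrt\kappa}\,d\kappa,\qquad Z=\sum_{k\ge1}2^kr(4^k).$$

*(a) If an infinite weight sequence satisfies $\liminf_{T}E_T(\kappa)/T\ge r(\kappa)$ for every $\kappa\ge4$, then $I\le C$.*

*(b) If $I<\infty$, then $Z<\infty$, and one regular weight sequence satisfies*
$$E_T(\kappa)\ge\frac{T\,r(\kappa)}{464Z}-1\qquad\text{for all }T\ge1,\ \kappa\ge4 .$$
*The steps (2), with $\tau=\tau^\infty$ and $L_0=L$, attain this bound without knowing $T$.*

So no fixed weights achieve a rate of order $1/\sqrt\kappa$, or even $1/(\sqrt\kappa\log\kappa)$, for all $\kappa$. For every $\varepsilon>0$, some fixed weights achieve order $1/(\sqrt\kappa\log^{1+\varepsilon}\kappa)$.

**Corollary 2.** *Let $K\ge256$.*

*(a) For any weights, even ones depending on $T$ and $K$, some $\kappa\in[4,K]$ has*
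$$E_T(\kappa)\le C\Big(1+\frac T{\sqrt\kappa\log K}\Big).$$

*(b) Some regular weights depending only on $K$ give $E_T(\kappa)\ge cT/(\sqrt\kappa\log K)-1$ for all $T$ and all $\kappa\in[4,K]$.*

*(c) If stability is relaxed to $\sum_t\Gamma_t\le BT/L$, then (a) holds with $\sqrt{\log K}$ in place of $\log K$.*

Part (c) shows that occasional long steps cannot restore the optimal rate if their average stays bounded.

**Remark 3 (Scope).** Inequality (3) needs no bound on the steps. The conclusions of this subsection do, and $L$ enters their proofs only through that bound. No argument using quadratics alone can drop it. Rapidly growing weights reduce (1) to gradient descent in the limit, and Chebyshev steps are then optimal on quadratics.

Some restriction on the learner is also necessary, since a learner free to play any point of $\mathbb R^d$ can undo the averaging. Our positive results concern an unknown smoothness constant, and we claim no non-smooth rate for them.

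## 4 Discussions of Related Methods

This section compares the results with work on oblivious methods and on momentum schedules.

### 4.1 Comparing with Oblivious Methods and Restarts

Arjevani and Shamir (2016) study lower bounds for methods none of whose coefficients depends on $\lambda$. On quadratics, such a method has one residual polynomial for all $\kappa$. The theory of fast decreasing polynomials (Ivanov and Totik, 1990) then applies. Its integral condition becomes $I<\infty$ after the substitution $u=\kappa^{-1/2}$, so the form of our test is classical.

That argument does not cover tuned or adaptive steps, because each $\kappa$ then has its own polynomial. Theorem 2 shows that sharing the weights alone forces the same condition.

Restart schedules achieve acceleration with logarithmic overhead when the growth constant is unknown (Roulet and d'Aspremont, 2020). The interleaving of scales in Theorem 3(b) follows the idea of Luby, Sinclair and Zuckerman (1993). Zhao, Yan, Levy and Zhao (2025) obtain a universal strongly convex method through a guess-and-check procedure, which lies outside the fixed-weight model.

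### 4.2 Comparing with Analyses of Momentum Schedules

The number $1/\tau_t^T$ equals $\sum_{r=t}^T\beta_t\cdots\beta_{r-1}$. Its infinite-horizon version underlies the upper bounds of Attouch and Cabot (2018) for general inertial sequences. In continuous time, Hatvani, Krisztin and Totik (1995) characterize the damping functions for which a linear oscillator is asymptotically stable. Corollary 1 gives a two-sided quantitative statement for the discrete method on all smooth strongly convex objectives.

Among recent results, Pokutta and Stellato (2026) determine the exact asymptotic worst-case rate of strongly convex **NAG**. Kuruzov, Dorofeev and Gasnikov (2026) prove asymptotic lower bounds for subspace-search methods whose memory is fixed before the instance. Ma and Zhang (2026) and Jeong and Hong (2026) treat predetermined schedules for heavy ball and gradient descent, with long steps allowed.

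To our knowledge, no earlier result gives the order of the best rate for each momentum schedule in $[0,1]$, or a logarithmic lower bound that holds for step sizes tuned to $\kappa$.

## 5 Conclusion

For the optimistic conversion with stable OGD steps, the weights must depend on the condition number to reach the optimal strongly convex rate. Fixed weights lose a logarithmic factor, and Theorem 3 describes all the ways this loss can be distributed.

Two questions remain. One is whether nonquadratic objectives force the same loss when the step sizes are unrestricted. The other is whether fixed weights can attain these smooth rates together with the optimal non-smooth rate.

## Appendix A. Useful Equations for the Conversion

Let $\tau$ be $\tau^\infty$ or $\tau^T$, and put $a_t=\gamma_t/\tau_t$ and $z_0=x_0$. We claim that the iterates of Algorithm 1 satisfy
$$\tilde x_t=(1-\tau_t)\bar x_{t-1}+\tau_tz_{t-1},\qquad z_t=z_{t-1}-a_tg_t,\qquad \bar x_t=(1-\tau_t)\bar x_{t-1}+\tau_tz_t .\tag{5}$$

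For $\tau^\infty$ this is the definition, with $z_t=x_t$. For any $\tau$, eliminating $z_t$ from (5) gives $\tilde x_1=x_0$ and the recursion (1), with momentum $\tau_{t+1}(1-\tau_t)/\tau_t$. Now
$$1-\tau_t^T=\frac{A_{t-1}(A_T-A_t)}{A_t(A_T-A_{t-1})},$$
so both choices satisfy
$$\tau_{t+1}(1-\tau_t)=\beta_t\tau_t\qquad(t<T).\tag{6}$$
They therefore generate the same $\tilde x_t$ and $\bar x_t$, which proves (5).

Next let $\sigma_t=b_t\tau_t$. From $b_t=\max\{1,\beta_tb_{t+1}\}$ and (6),
$$\sigma_t=\max\{\tau_t,(1-\tau_t)\sigma_{t+1}\}.$$
Hence $\sigma_t+\sigma_t/\sigma_{t+1}\ge1$, that is,
$$\frac1{\sigma_{t+1}}\ge\frac1{\sigma_t}-1 .\tag{7}$$
We also have $\tau_t\le\sigma_t$, $\gamma_t\le\Gamma_t$ and $a_t=\Gamma_t/\sigma_t$.

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Translate so that $x^\star=0$ and $f(x^\star)=0$.

**Part (a).** Since $\gamma_t\le1/L_t$, the test passes whenever $L_t\ge L$. Thus $L_t\le2L$. The test and convexity give the standard inequality (Beck and Teboulle, 2009)
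$$F_t\le f(y)+\frac{\|\tilde x_t-y\|^2-\|\bar x_t-y\|^2}{2\gamma_t}\qquad\text{for all }y.\tag{8}$$

Let $P_t=(\sqrt{L_t}\tau_t+\sqrt\lambda)^2$ and $u_t=z_t-\bar x_{t-1}$, so that $\tau_t^2/\gamma_t=P_t+\lambda$. Apply (8) at $y=\bar x_{t-1}$ and at $y=(1-\tau_t)\bar x_{t-1}$. At the second point, $f(y)\le(1-\tau_t)F_{t-1}$. Average the two inequalities with coefficients $P_t/(P_t+\lambda)$ and $\lambda/(P_t+\lambda)$. By (5),
$$F_t+\frac{P_t}2\|u_t\|^2+\frac\lambda2\|z_t\|^2\le\Big(1-\frac{\lambda\tau_t}{P_t+\lambda}\Big)F_{t-1}+\frac{P_t}2\|z_{t-1}-\bar x_{t-1}\|^2+\frac\lambda2\|z_{t-1}\|^2.\tag{9}$$

The vector $z_{t-1}-\bar x_{t-1}$ is zero for $t=1$, and equals $(1-\tau_{t-1})u_{t-1}$ otherwise. Regularity and (6) give $\tau_t(1-\tau_{t-1})\le\tau_{t-1}$. Therefore
$$P_t(1-\tau_{t-1})^2\le\frac{L_t}{L_{t-1}}\big(\sqrt{P_{t-1}}-\sqrt\lambda\,\tau_{t-1}\big)^2\le\frac{L_t}{L_{t-1}}(P_{t-1}-\lambda\tau_{t-1}),$$
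where the last step uses $P_{t-1}\ge\lambda$.

Define $V_0=F_0+\frac\lambda2\|x_0\|^2\le2F_0$ and
$$V_t=F_t+\frac{P_t-\lambda\tau_t}2\|u_t\|^2+\frac\lambda2\|z_t\|^2.$$
Then (9) gives
$$V_t+\frac{\lambda\tau_t}2\|u_t\|^2+\frac{\lambda\tau_t}{P_t+\lambda}F_{t-1}\le\frac{L_t}{L_{t-1}}V_{t-1}.\tag{10}$$

Put $X_t=\max\{L\tau_t^2,\lambda\}$. Then $P_t\le6X_t$ and $\phi_\kappa(\tau_t)=\lambda\tau_t/X_t$. Smoothness and $\|\nabla f(\bar x_{t-1})\|^2\le2LF_{t-1}$ give
$$F_t\le2F_{t-1}+L\tau_t^2\|u_t\|^2.$$
Strong convexity gives $\frac\lambda2\|z_t\|^2\le2F_{t-1}+\lambda\|u_t\|^2$. Hence
$$V_t\le4F_{t-1}+5X_t\|u_t\|^2 .$$
The two extra terms on the left of (10) thus sum to at least
$$\phi_\kappa(\tau_t)\Big(\frac{X_t\|u_t\|^2}2+\frac{F_{t-1}}7\Big)\ge\frac{\phi_\kappa(\tau_t)}{28}V_t .$$
Iterating (10) and using $\log(1+x/28)\ge x/29$ on $[0,1]$ proves (a).

**Part (b).** Let $d_t=\bar x_t-\bar x_{t-1}$, with $d_0=0$, and let $m_t=\tilde x_t-\bar x_{t-1}$. Then $\|m_t\|\le\|d_{t-1}\|$ and $d_t=m_t-g_t/(2L)$. Smoothness and strong convexity give
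$$F_t\le f(\tilde x_t)-\frac{3\|g_t\|^2}{8L}\le F_{t-1}+\langle g_t,m_t\rangle-\frac\lambda2\|m_t\|^2-\frac{3\|g_t\|^2}{8L}.$$
Add the identity $L\|d_t\|^2=L\|m_t\|^2-\langle g_t,m_t\rangle+\|g_t\|^2/(4L)$, and use $\|g_t\|^2\ge2\lambda f(\tilde x_t)\ge2\lambda F_t$. This yields
$$\Big(1+\frac1{4\kappa}\Big)F_t+L\|d_t\|^2\le F_{t-1}+\Big(L-\frac\lambda2\Big)\|d_{t-1}\|^2 .$$
So $F_t+(L-\lambda/2)\|d_t\|^2$ shrinks in each round by a factor of at least $1+1/(4\kappa)\ge e^{1/(5\kappa)}$. ∎

### B.2 Proof of Theorem 2

Use $\tau=\tau^T$ in (5). We cut the rounds into intervals and show that each interval contributes at most a constant to the exponent.

Call an interval $J$ of rounds *admissible* if it has one of two types.

- **Type S:** $J$ is a single round, or $\lambda\sum_{t\in J}a_t\le1$.
- **Type W:** $\sum_{t\in J}\tau_t\le1/2$ and $\lambda\sum_{t\in J}\gamma_t\le1/20$.

**Lemma 1.** *Let $Q$ be the total of the three sums in (3), including their factors of $\lambda$. The rounds can be partitioned into at most $2+80Q$ admissible intervals.*

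*Proof.* Let the cost of a round be its contribution to $Q$. Going from left to right, form maximal intervals that either consist of one round or have cost at most $1/20$. Each interval except the last, together with the next round, has cost above $1/20$. There are therefore at most $1+40Q$ intervals.

It suffices to split an interval $J$ of cost at most $1/20$ into two admissible parts. Let $t_0$ be its first round with $\sigma_{t_0}\le\vartheta/4$. The part before $t_0$ has type S, since $a_t=\Gamma_t/\sigma_t$. If there is no such round, all of $J$ has type S.

Suppose a later round of $J$ had $\sigma_t>\vartheta$. By (7), $1/\sigma_t$ decreases by at most one per round. On its way from at least $4/\vartheta$ to below $1/\vartheta$, it would spend at least $\lfloor3/\vartheta\rfloor\ge2/\vartheta$ rounds in $[1/\vartheta,4/\vartheta]$. Each such round costs at least $\vartheta/4$, which exceeds the budget in total.

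So $\sigma_t\le\vartheta$ from $t_0$ onward, and this part has type W. ∎

**Transfer matrices.** Consider the scalar gradient $x\mapsto\xi x$, with complex $\xi$ allowed, and start from $x_0=1$. Write $q_t$ for the scalar average and reserve $^*$ for complex conjugation. By (5),
$$\binom{q_t}{z_t}=M_t\binom{q_{t-1}}{z_{t-1}},\qquad M_t=\begin{pmatrix}(1-\tau_t)(1-\gamma_t\xi)&\tau_t(1-\gamma_t\xi)\\-(1-\tau_t)a_t\xi&1-\gamma_t\xi\end{pmatrix},$$
and $\det M_t=(1-\tau_t)(1-\gamma_t\xi)$. The output $p(\xi)=q_T$ is a real polynomial of degree at most $T$.

Substitute $\xi=-\lambda\zeta^2$, and let
$$\Omega=\{\zeta:\ 1/2<|\zeta|<2,\ \operatorname{Re}\zeta>0\}.$$
Let $(q_t^\circ,z_t^\circ)$ be the solution at $\zeta=1$. By induction from (5), both coordinates are nondecreasing in $t$, and $1\le q_t^\circ\le z_t^\circ$. Since $\tau_T=1$, we have $q_T^\circ=z_T^\circ$.

Put $\Delta_t=\operatorname{diag}(q_t^\circ,z_t^\circ)$. For $J=\{s+1,\dots,e\}$ define
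$$\hat M_J=\Delta_e^{-1}M_e\cdots M_{s+1}\Delta_s,\qquad \rho_J=\sqrt{\frac{\det\Delta_s}{\det\Delta_e}}\le1 .$$
At $\zeta=1$, the matrix $\hat M_J$ fixes $(1,1)^\top$. Below, $\|\cdot\|_\infty$ is the maximum absolute row sum.

**Lemma 2.** *For each admissible $J$ there is a function $\Psi_J$, holomorphic near $\overline\Omega$, with $\Psi_J(1)=1$ and*
$$\|\hat M_J(\zeta)\|_\infty\le40|\Psi_J(\zeta)|,\qquad|\Psi_J(\zeta)|\ge\frac{\rho_J}{40}\qquad(\zeta\in\overline\Omega).$$

*Proof.* **Type S.** The entries of $M_t$ are affine in $\zeta^2$ with nonnegative coefficients. The absolute row sums of $\hat M_{\{t\}}$ are therefore at most their values at $\zeta=2$, which are
$$\frac{1+4\lambda\gamma_t}{1+\lambda\gamma_t}\qquad\text{and}\qquad\frac{z_{t-1}^\circ+4\lambda a_ty}{z_{t-1}^\circ+\lambda a_ty}.$$
Here $y=(1-\tau_t)q_{t-1}^\circ+\tau_tz_{t-1}^\circ\le z_{t-1}^\circ$. Both values are at most $\min\{4,1+3\lambda a_t\}$. Thus $\|\hat M_J\|_\infty\le\exp(3)<40$, and $\Psi_J=1$ works.

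**Type W.** The iterates may oscillate many times within $J$, so $\hat M_J$ need not be bounded. We control it through a positive-real property of the kind used for passive networks.

*Claim.* Suppose the input $(q_s,z_s)$ has $z_sq_s^*=0$ or $|\arg(z_sq_s^*/\zeta)|\le\pi/4$. Then the output satisfies $\operatorname{Re}(z_eq_e^*/\zeta)\ge0$.

By conjugation we may assume $\varphi=\arg\zeta\in[0,\pi/2]$. Let $W_t=z_tq_t^*$. The relation $q_t=(1-\tau_t)q_{t-1}+\tau_tz_t$ and the second row of $M_t$ give
$$W_t=(1-\tau_t)(1+\lambda\gamma_t\zeta^2)W_{t-1}+\tau_t|z_t|^2+\lambda a_t(1-\tau_t)^2|q_{t-1}|^2\zeta^2 .\tag{11}$$

The factor $1+\lambda\gamma_t\zeta^2$ has real part at least $4/5$ and imaginary part in $[0,4\lambda\gamma_t\sin2\varphi]$. Its argument therefore lies in $[0,5\lambda\gamma_t\sin2\varphi]$. Any product of these factors over a subinterval of $J$ has argument in $[0,\delta]$, where
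$$\delta=\tfrac14\sin2\varphi\le\min\{\tfrac14,\tfrac\pi2-\varphi\}.$$

Unroll (11) and divide by $\zeta$. The nonzero terms are of three kinds:

- the input term, with argument in $[-\pi/4,\pi/4+\delta]$;
- terms containing $|z_t|^2$, with argument in $[-\varphi,-\varphi+\delta]$;
- terms containing $|q_{t-1}|^2$, with argument in $[\varphi,\varphi+\delta]$.

All of them lie in the closed right half-plane, which proves the claim. Positive diagonal scalings preserve these arguments, so the claim also holds for $\hat M_J$.

The definition of type W gives
$$|\det\hat M_J|\ge\rho_J^2\prod_{t\in J}(1-\tau_t)(1-4\lambda\gamma_t)\ge\tfrac25\rho_J^2.\tag{12}$$
In particular, $\hat M_J$ is invertible.

Let $\ell(q,z)=q+z/\zeta$. If $\operatorname{Re}(zq^*/\zeta)\ge0$, then $|\ell(q,z)|^2\ge|q|^2+|z|^2/4$, so $|\ell(q,z)|\ge\frac12\max\{|q|,|z|\}$. Define
$$U=\ell\big(\hat M_J(1,0)^\top\big),\qquad V=\ell\big(\hat M_J(0,\zeta)^\top\big),\qquad\Psi_J=\frac{U+V}2 .$$
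Then $\Psi_J$ is a Laurent polynomial in $\zeta$ with $\Psi_J(1)=1$. By the claim, $U$ and $V$ are nonzero, and every entry of $\hat M_J$ has modulus at most $4\max\{|U|,|V|\}$.

Apply the claim also to the input $(1,w\zeta)$, where $|\arg w|\le\pi/4$. Since $\hat M_J$ is invertible, $U+wV\ne0$. So $-U/V$ lies outside that sector, which implies
$$|U+V|\ge\max\{|U|,|V|\}/\sqrt2.$$
Consequently $\|\hat M_J\|_\infty\le16\sqrt2\,|\Psi_J|$. Finally, $|\det\hat M_J|\le\|\hat M_J\|_\infty^2$ and (12) give $|\Psi_J|\ge\rho_J/40$. ∎

**Lemma 3.** *There are an absolute constant $C_2$ and a nonatomic probability measure $\nu$ on $[\lambda,4\lambda]$, depending only on $\lambda$, with the following property. If the rounds are partitioned into $N$ admissible intervals, then $\int p^2\,d\nu\ge e^{-C_2N}$.*

*Proof.* Let the intervals be $J_1,\dots,J_N$, and set
$$G(\zeta)=\frac{p(-\lambda\zeta^2)}{q_T^\circ\prod_j\Psi_{J_j}(\zeta)} .$$
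This function is holomorphic near $\overline\Omega$, and $G(1)=1$. The ratio $p/q_T^\circ$ is the first coordinate of $\hat M_{J_N}\cdots\hat M_{J_1}(1,1)^\top$. Also,
$$\prod_j\rho_{J_j}=(q_T^\circ z_T^\circ)^{-1/2}=1/q_T^\circ.$$
Lemma 2 therefore gives, on $\overline\Omega$,
$$|G|\le40^N,\qquad|p(-\lambda\zeta^2)|\ge40^{-N}|G(\zeta)| .\tag{13}$$

We now use the argument behind the two-constants theorem (Ransford, 1995). Let $\omega$ be harmonic measure of $\Omega$ at the point $1$. Let $\Sigma=\{\pm iy:1\le y\le2\}\subset\partial\Omega$. Its measure $\omega_0=\omega(\Sigma)$ is a positive absolute constant. Since $\log|G|$ is subharmonic,
$$0=\log|G(1)|\le\int_\Sigma\log|G|\,d\omega+(1-\omega_0)N\log40 .$$
Let $\nu$ be the image of $\omega|_\Sigma/\omega_0$ under $\zeta\mapsto-\lambda\zeta^2$. By (13),
$$\int\log|p|\,d\nu\ge-\frac N{\omega_0}\log40.$$
Jensen's inequality proves the lemma with $C_2=2\log(40)/\omega_0$. ∎

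**The hard quadratic.** Gaussian quadrature for $\nu$ provides nodes $\xi_1,\dots,\xi_{T+1}\in[\lambda,4\lambda]$ and positive masses $\nu_i$ summing to one. These integrate every polynomial of degree at most $2T+1$ exactly. Put $\xi_{T+2}=L$ and $\nu_{T+2}=1$, and define
$$f(x)=\frac12\sum_{i=1}^{T+2}\xi_i\,x[i]^2,\qquad x_0[i]=\sqrt{\nu_i/\xi_i}.$$
This instance depends only on $L,\lambda,T$. It has $F_0=1$, and every run satisfies
$$F_T\ge\frac12\sum_{i\le T+1}\nu_ip(\xi_i)^2=\frac12\int p^2d\nu.$$
Lemmas 1 and 3 now give (3).

For stable steps take $\vartheta=\kappa^{-1/2}$. If $\sigma_t\le\vartheta$, then $\sigma_t=\phi_\kappa(\sigma_t)$. If $\sigma_t>\vartheta/4$, then
$$\frac{\lambda\Gamma_t}{\sigma_t}\le\frac B{\kappa\sigma_t}\le16B\phi_\kappa(\sigma_t).$$
Hence $Q\le17B\Phi_T(\kappa)+BT/\kappa$. ∎

### B.3 Proof of Proposition 1

Now $\tau=\tau^\infty$ and $a_t=\eta_{t-1}\alpha_t$. On the scalar gradient $x\mapsto\xi x$, the method is
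$$z_t=\frac{z_{t-1}-a_t(\xi-\lambda)\big((1-\tau_t)q_{t-1}+\tau_tz_{t-1}\big)}{1+\lambda a_t},\qquad q_t=(1-\tau_t)q_{t-1}+\tau_tz_t .$$
The polynomial $p(\xi)=q_T$ has degree at most $T$, and $p(0)=1$. Lemma 1 applies unchanged and gives $N$ admissible intervals.

Let $|\xi|\le8\lambda$, so that $|\xi-\lambda|\le9\lambda$. One round multiplies $\max\{|q|,|z|\}$ by at most $\min\{9,1+9\lambda a_t\}$. This bounds the growth over a type S interval by an absolute constant.

On a type W interval, use $n_t=\max\{|q_t|,|z_t|/9\}$. The recursion gives $|z_t|\le9(1+8\tau_t)n_{t-1}$. Since $\tau_t\le1/2$, it follows that $n_t\le(1+44\tau_t)n_{t-1}$. The growth over the interval is again bounded by an absolute constant.

Thus $|p|\le C_3^N$ on $|\xi|\le8\lambda$, with $C_3$ absolute. Apply subharmonicity of $\log|p|$ at $0$ in the slit disk $\{|\xi|<8\lambda\}\setminus[\lambda,4\lambda]$. As in Lemma 3, this gives $\int p^2d\nu'\ge e^{-C_4N}$, where $\nu'$ is normalized harmonic measure on the slit and $C_4$ is absolute. Gaussian quadrature finishes the proof as before.

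The impossibility statements of Section 3.3 use only Theorem 2 and (4), so they carry over. ∎

### B.4 Proofs of Theorem 3 and Corollary 2

**Theorem 3(a).** Theorem 2 gives
$$r(\kappa)\le C\Big(\liminf_T\frac{\Phi_T(\kappa)}T+\frac1\kappa\Big).$$
Integrate against $d\kappa/\sqrt\kappa$ over $[4,\infty)$. Fatou's lemma and (4) bound the result by $5C$.

**Theorem 3(b).** Write $r_k=r(4^k)$. Monotonicity gives
$$I\ge\sum_{k\ge1}2^{k+1}r_{k+1}=Z-2r_1,$$
so $0<Z<\infty$.

A *block of order $k$* consists of $2^k-1$ consecutive rounds in which $1/\tau_t$ takes the values $2^k,2^k-1,\dots,2$. For each $k$ with $r_k>0$ and each $j\ge1$, take one block of order $k$ and give it the label $j/r_k$. Only finitely many labels lie below any given bound.

Set $\tau_1=1$, and then concatenate the blocks in nondecreasing order of label. Define the weights by $A_1=1$ and $A_t=A_{t-1}/(1-\tau_t)$, so that $\tau^\infty=\tau$. Since $1/\tau_{t+1}\ge1/\tau_t-1$, equation (6) shows that these weights are regular.

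There are $\lfloor Tr_k/Z\rfloor$ blocks of order $k$ with label at most $T/Z$, and
$$\sum_k2^k\lfloor Tr_k/Z\rfloor\le T.$$
A block of order $k$ has only $2^k-1$ rounds, so all these blocks end by round $T$, even counting the initial round.

Let $4^k\le\kappa<4^{k+1}$. A block of order $k$ has $2^{k-1}$ rounds with $2^{k-1}<1/\tau_t\le2^k$. Each of them has $\phi_\kappa(\tau_t)\ge2^{-k-3}$. Therefore
$$\sum_{t\le T}\phi_\kappa(\tau_t)\ge\frac1{16}\Big\lfloor\frac{Tr_k}Z\Big\rfloor\ge\frac1{16}\Big(\frac{Tr(\kappa)}Z-1\Big).$$
Theorem 1(a) with $L_0=L$ completes the proof, since $\log2+1/464<1$. ∎

**Corollary 2.** The interval $[K^{1/4},K^{1/2}]$ has measure $\frac14\log K$ under $d\kappa/\kappa$. By (4), it contains some $\kappa_0$ with
$$\Phi_T(\kappa_0)\le\frac{16T}{\sqrt{\kappa_0}\log K}.$$

For (a), apply Theorem 2 at $\kappa=\kappa_0$, and use $\sqrt{\kappa_0}\ge K^{1/8}\ge\frac18\log K$ to bound $T/\kappa_0$.

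For (b), apply Theorem 3(b) to $r(\kappa)=\kappa^{-1/2}\mathbf 1\{\kappa\le K\}$, which has $Z\le\log_4K$.

For (c), take $\kappa=\kappa_0\log K\in[4,K]$ and $\vartheta=\kappa_0^{-1/2}$ in (3). The first sum is at most
$$\Phi_T(\kappa_0)\le\frac{16T}{\sqrt{\kappa\log K}}.$$
The other two terms total at most
$$\frac{5\lambda}\vartheta\sum_t\Gamma_t\le\frac{5BT\sqrt{\kappa_0}}\kappa=\frac{5BT}{\sqrt{\kappa\log K}} .\qquad∎$$
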